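# Online Path Tracking with a Two-Wheel Robot and Predictions: Algorithms and a Tight Fundamental Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen and Li (2019) proved that a lookahead window of length $W$ reduces the dynamic regret of linear quadratic tracking exponentially in $W$. They also tested their algorithms on a two-wheel robot. We show that no algorithm extends their guarantee to this robot, and we determine the rate that replaces it. With quadratic costs, horizon $N$, and bounded references of path length at most $L$, the minimax regret is
$$\Theta\big(\min\{L,\ \sqrt{NL}/W\}\big)$$
for $1\le W\le N/2$ and $C/N\le L\le N$, where $C$ is a constant. Thus predictions gain at most a constant factor until $W$ reaches $\sqrt{N/L}$, and the regret then decays only as $1/W$. We prove the analogous tight result for full-state tracking on every Carnot group of step $r\ge3$, where the critical window is $(N/L)^{(2r-2)/(3r-2)}$. The lower bounds hold for randomized algorithms. The upper bounds are deterministic and, for long windows, assume exact solutions of nonconvex planning problems.

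## 1 Introduction

We consider a vehicle that follows a reference $\theta_0,\dots,\theta_N$, pays quadratic tracking and control costs, and sees $W$ reference points at each step. For controllable linear systems with constant weights, Li, Chen and Li [1] achieve dynamic regret $O(\lambda^WL)$, where $\lambda<1$ and $L$ is the path length of the reference. They also prove an exponential lower bound. They then report good numerical performance on a two-wheel robot and list nonlinear control as a future direction. This paper asks how much of their theory can hold for that robot.

In the control literature, it is known that model predictive control (MPC) with quadratic costs and no terminal conditions can fail to stabilize such a robot for every horizon [8]. Costs adapted to the homogeneity of the system can restore stability [9]. These results concern one family of controllers and a fixed set point. They do not limit the regret of arbitrary controllers.

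In online optimization, exponential decay is established for switching costs [2] and for linear dynamics [3, 4]. The nonlinear extensions need more structure: decaying perturbation bounds near the optimal trajectory [5], or an exact linear Koopman embedding [6]. For nonconvex problems, Lin, Goel and Wierman [7] obtain a competitive ratio of $1+O(1/W)$ when the stage cost dominates the cost of moving to its minimizer. The robot violates this condition. A small sideways error $d$ is charged $d^2$ per step, but costs order $d$ to remove. We know of no earlier matching bounds in $W$ for a nonholonomic system.

In this paper, we determine the minimax regret of the robot jointly in $N$, $L$ and $W$, up to constants, when $W\le N/2$ and $C/N\le L\le N$. Reducing the regret to a small fraction $\eta$ of $L$ requires a window of order $\sqrt{N/L}/\eta$, compared with $\log(1/\eta)$ in the linear case. The lower bound holds even when the reference moves at most $L/N$ per step. It also keeps the competitive ratio above $1+c$ for every window on sufficiently long horizons, with $c>0$ independent of $W$. Our method gives the tight rate for Carnot systems of step $r\ge3$ as well.

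Our long-window algorithm borrows from [7] the idea of synchronizing with the stage minimizer. Here synchronization is expensive, so its times must be chosen from the data. Our lower bound uses independent random epochs, as in [1, 2]. Slowing the input to defeat a window also appears in the convex body chasing example of [7]. The main new step is a reference with two distinct optimal motions whose costs stay *exactly* tied for arbitrarily long times. To find them, we reduce the problem to a chain of Frenkel–Kontorova type [12].

**Notations.** The norm is Euclidean, and we identify $\mathbb R^2$ with $\mathbb C$. Time intervals consist of integers. The constants $c,C$, and those in asymptotic notation, depend only on the system, its cost weights and the bound $\bar\theta$ below, unless we say otherwise.

## 2 Problem formulation and preliminaries

A system has state $x_t$, input $u_t$ and output $y_t$, and starts at $x_0=0$. Its cost is
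$$J=\sum_{t=0}^N\|y_t-\theta_t\|^2+\sum_{t=0}^{N-1}g(u_t).$$
A reference is *admissible* if $\theta_0=0$, $\|\theta_t\|\le\bar\theta$ and $\sum_{t=1}^N\|\theta_t-\theta_{t-1}\|\le L$. Throughout, $\bar\theta>0$ is fixed and $0<L\le N$.

An online algorithm $\mathcal A$ knows the system and $N,L,W$. It chooses $u_t$ from $\theta_0,\dots,\theta_{t+W-1}$ and possibly random bits. Let $J^*$ be the optimal cost in hindsight, and define
$$\mathrm{Regret}(\mathcal A)=\mathbb E J(\mathcal A)-J^*,\qquad \mathrm{Reg}^*(N,L,W)=\inf_{\mathcal A}\ \sup_{\theta\text{ admissible}}\mathrm{Regret}(\mathcal A).$$
All results concern the following two kinds of system.

**Example 1 (Two-wheel robot).** The state is $(y,\delta)\in\mathbb C\times\mathbb R$, the input is $(v,w)\in\mathbb R^2$, and
$$y_{t+1}=y_t+v_te^{i\delta_t},\qquad \delta_{t+1}=\delta_t+w_t,\qquad g(v,w)=av^2+bw^2,$$
with $a,b>0$. After the sampling time is absorbed into the inputs, the model in [1, Appendix H] is the case $a=b=15$. The substitution $(\delta,v)\mapsto(\delta+\pi,-v)$ preserves outputs and costs, so we identify headings modulo $\pi$. For the robot we set $r=2$.

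**Example 2 (Carnot system of step $r\ge3$).** Let $V_1\oplus\dots\oplus V_r$ be a finite-dimensional Lie algebra with orthogonal layers, $[V_1,V_j]=V_{j+1}$, $V_r\neq0$ and $V_{r+1}=0$. Let $*$ be its Baker–Campbell–Hausdorff product, and set
$$x_{t+1}=x_t*u_t,\qquad u_t\in V_1,\qquad y_t=x_t,\qquad g(u)=\|u\|^2 .$$
Sampled chained systems [10] have this form in exponential coordinates.

**Useful concepts.** In Example 2, write $x^{(j)}$ for the component in $V_j$. The product is polynomial, the inverse of $x$ is $-x$, and first-layer components add. For $z\in V_r$ we have $x*z=z*x=x+z$. The dilation that multiplies each $V_j$ by $\lambda^j$ is an automorphism. By [11, Lemma 1.40], there is an integer $k_0$ such that every $x$ can be written as
$$x=u_1*\dots*u_{k_0},\qquad u_l\in V_1,\qquad \|u_l\|\le C|x|_h,\qquad |x|_h:=\sum_j\|x^{(j)}\|^{1/j}.\tag{1}$$
For the robot, put $k_0=2$.

**Lemma 1 (Steering).** *Let $y,y'$ lie in a fixed bounded set. From any state with output $y$, one can reach output $y'$ in $k_0$ steps, restoring the heading in the case of the robot. All inputs and all deviations of the output from $y$ are $O(\|y-y'\|^{1/r})$, with a constant depending on the set.*

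We use the exponents and the *critical window*
$$\alpha=\frac2r,\qquad \beta=\frac1{r-1},\qquad W_c=\Big(\frac NL\Big)^{\frac{2r-2}{3r-2}}\ge1 .$$

## 3 Online control algorithms

### 3.1 Short windows: lazy following

Lazy following (LF) uses the threshold $\varepsilon=(L/N)^{r/(3r-2)}$. Whenever no maneuver is in progress, it checks whether $\|y_t-\theta_t\|>\varepsilon$. If so, it steers to $\theta_t$ by Lemma 1. Otherwise it applies zero input.

### 3.2 Long windows: anchored horizon control

The *anchor* at time $t$ is the state with output $\theta_t$, and heading $0$ in the case of the robot. For an integer $\tau\ge2k_0$ with $[t-2\tau,t+2\tau]\subset[0,N]$, define
$$S(t,\tau)=\tau^{-\beta}+\tau\max_{|s-t|\le2\tau}\|\theta_s-\theta_t\|^2 .$$
This observable quantity bounds the price of visiting the anchor.

**Lemma 2 (Anchoring).** *An optimal trajectory can be changed inside $[t-2\tau,t+2\tau]$, keeping both end states, so that it visits the anchor at time $t$. Its cost increases by at most $C\,S(t,\tau)$.*

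**Algorithm 1: Anchored horizon control (AHC).** Assume $W\ge16k_0+1$. Set $H=\lfloor (W-1)/2\rfloor$, $K=\max\{0,\lfloor N/H\rfloor-1\}$ and $t_0=0$. For $k=1,\dots,K$, do the following at time $t_{k-1}$.

- *Step 1.* Choose $(t_k,\tau_k)$ to minimize $S(t,\tau)$ subject to $[t-2\tau,t+2\tau]\subset[kH,(k+1)H]$.
- *Step 2.* Follow a cheapest trajectory from the current state to the anchor at time $t_k$.

From time $t_K$, follow a cheapest trajectory until time $N$.

The algorithm is online because $t_{k-1}+W-1\ge(k+1)H$ and $t_K+W-1\ge N$. It does not use $L$. We make no claim about its running time.

## 4 Regret upper bounds

**Theorem 1.** *For every admissible reference, $\mathrm{Regret}(\mathrm{LF})\le J(\mathrm{LF})\le CNW_c^{-1-\beta}$.*

**Theorem 2.** *For $W\ge16k_0+1$ and every admissible reference,*
$$\mathrm{Regret}(\mathrm{AHC})\le C\,\frac NW\big(W_c^{-\beta}+W^{-\beta}\big).$$

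For the robot, these bounds are $O(L)$ and $O(\sqrt{NL}/W+N/W^2)$. The second bound charges AHC for about $N/W$ anchors. A slowly moving reference makes each anchor cheaper, because the robot has time to turn slowly.

## 5 A fundamental limit

**Theorem 3 (Lower bound).** *For each system in Examples 1 and 2 there are $c,c_0>0$ with the following property. If $1\le W\le N/2$ and $W_c\le c_0N$, then every online algorithm, possibly randomized, has an admissible reference with*
$$\mathrm{Regret}(\mathcal A)\ge c\,\frac{N}{W+W_c}\,W_c^{-\beta}.$$
*For the robot, this reference also satisfies $\|\theta_t-\theta_{t-1}\|\le L/N$ for all $t$.*

To match this bound, use AHC when $W\ge\max\{W_c,16k_0+1\}$ and LF otherwise.

**Corollary 1.** *Under the conditions of Theorem 3,*
$$\mathrm{Reg}^*(N,L,W)=\Theta\Big(N\min\Big\{(L/N)^{\frac{2r}{3r-2}},\ \frac1W(L/N)^{\frac2{3r-2}}\Big\}\Big).$$
*For the robot, this is $\Theta(\min\{L,\sqrt{NL}/W\})$.*

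In particular, the robot has no guarantee of the form $\mathrm{Regret}\le f(W)L$ with $f(W)\to0$, however slowly $f$ decays. This is a worst-case statement, and it is consistent with the experiment in [1] on one curve.

**Corollary 2.** *For the robot there are $c,C>0$ such that, for all $W\ge1$ and $N\ge CW$, every online algorithm has a reference bounded by $\bar\theta$ with $\mathbb EJ(\mathcal A)\ge(1+c)J^*>0$.*

*Proof.* Take $L=N/W^2$, so that $W_c=W$. Theorem 3 gives regret $\Omega(L)$, and Theorem 1 gives $J^*=O(L)$. The constructed reference is nonzero, so $J^*>0$. ∎

## 6 Conclusion

The exponential benefit of predictions in [1] does not extend to the two-wheel robot. It is replaced by a plateau up to a critical window, followed by decay as $1/W$. Two questions remain. The first is whether a gradient-based method can attain these rates. The second concerns full-state tracking on Carnot groups of step two, which our lower bound does not cover.

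# Appendices

Appendices A and B prove the upper bounds. Appendix C derives Theorem 3 from three lemmas, which are proved for the robot in Appendix D and for Carnot systems in Appendix E.

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** For the robot, let $z=(y'-y)e^{-i\delta}\ne0$ and $\psi=\min\{1,\sqrt{|z|}\}$. Apply the inputs
$$(\operatorname{Re}z-\operatorname{Im}z\cot\psi,\ \psi)\quad\text{and}\quad(\operatorname{Im}z/\sin\psi,\ -\psi).$$
They have size $O(\sqrt{|z|})$, produce the displacement $ze^{i\delta}$, and restore the heading.

For a Carnot system, the product is locally Lipschitz. Hence $\|(-y)*y'\|\le C\|y-y'\|$ and $|(-y)*y'|_h\le C\|y-y'\|^{1/r}$. Apply (1) to $(-y)*y'$. The same Lipschitz property bounds the intermediate outputs. ∎

**Proof of Theorem 1.** Each time outside a maneuver costs at most $\varepsilon^2$. Let maneuver $j$ cover distance $d_j>\varepsilon$, and let $\ell_j$ be the path length of the reference during it. By Lemma 1 and boundedness of the reference, it costs at most $C(d_j^\alpha+\ell_j)$.

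The targets of successive maneuvers lie in order along the reference, so $\sum d_j\le L$. Also $\sum\ell_j\le L$ and $d_j^\alpha\le\varepsilon^{\alpha-1}d_j$. Therefore
$$J(\mathrm{LF})\le C(N\varepsilon^2+L\varepsilon^{\alpha-1})=2CNW_c^{-1-\beta}.\qquad∎$$

## B Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Write $d_s=\|y_s^*-\theta_s\|$ for the tracking error of the optimal trajectory.

*Step 1: the errors are bounded.* Call a time $j$ a *visit* if $\|y_j^*\|\le2\bar\theta$. Fix $s$ and let $k=k_0+1$. Let $s_1$ be the last visit at or before $s$. Let $s_2$ be the first visit at or after $s+2k$, or $N$ if there is none.

On $[s_1,s_2]$, a competitor steers to output $0$ and waits. If the second visit exists, it rejoins the optimal state there in $k$ steps. This costs at most $C+\bar\theta^2(s_2-s_1)$. The optimal trajectory pays at least $\bar\theta^2$ at every non-visit, hence at least $d_s^2+\bar\theta^2(s_2-s_1-2k-1)$ on this interval. Thus $d_s\le C$.

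*Step 2: the cost of a detour.* Put $\omega=\max_{|s-t|\le2\tau}\|\theta_s-\theta_t\|$. Leave the optimal trajectory at a time $s\in[t-2\tau,t-\tau]$, steer to output $\theta_t$, and wait until time $t$. The robot turns uniformly to heading $0$ while it waits, at cost $O(1/\tau)$. By Lemma 1, the new piece costs at most
$$C_1d_s^\alpha+C(\omega^\alpha+\tau\omega^2+\tau^{-\beta})\le C_1d_s^\alpha+C'S(t,\tau).$$
Here we used $\omega^\alpha=(\tau\omega^2)^{1/r}(\tau^{-\beta})^{1-1/r}\le S(t,\tau)$. The discarded piece costs at least $\sum_{s<j\le t-\tau}d_j^2$.

*Step 3: choose the departure time.* Set
$$Y_s=C_2\tau^{-\beta}+\sum_{s<j\le t-\tau}d_j^2 .$$
It suffices to find $s\in[t-2\tau,t-\tau]$ with $C_1d_s^\alpha\le Y_s$. Suppose there is none. Then $Y_s\le C$ by Step 1, and $Y_{s-1}=Y_s+d_s^2\ge Y_s(1+C_1^{-r}Y_s^{r-1})$. Consequently
$$Y_s^{1-r}-Y_{s-1}^{1-r}\ge\frac1{C_1^r+Y_s^{r-1}}\ge c,$$
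with $c$ independent of $C_2$. Summing over $\tau$ values of $s$ gives $c\tau\le Y_{t-\tau}^{1-r}=C_2^{1-r}\tau$. This is false for large $C_2$.

On the right of $t$, wait and turn first, and then steer to rejoin at a time in $[t+\tau,t+2\tau]$. Steps 2 and 3 apply with the order of the times reversed. ∎

**Proof of Theorem 2.** AHC follows a cheapest trajectory through its anchors. The intervals around the anchors have disjoint interiors, so Lemma 2 gives $\mathrm{Regret}(\mathrm{AHC})\le C\sum_kS(t_k,\tau_k)$.

Let $H\nu_k$ be the path length on $[kH,(k+1)H]$. For $2k_0\le\tau\le H/4$, this interval contains at least $H/(8\tau)$ subintervals of length $4\tau$ with disjoint interiors. One of them has path length at most $8\tau\nu_k$. Thus
$$S(t_k,\tau_k)\le\tau^{-\beta}+64\tau^3\nu_k^2 .$$
Choose the allowed integer $\tau$ closest to $\nu_k^{-(2r-2)/(3r-2)}$, or the largest one if $\nu_k=0$. Since $\nu_k\le2\bar\theta$, this yields
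$$S(t_k,\tau_k)\le C\big(\nu_k^{2/(3r-2)}+H^{-\beta}\big).$$
Finally, $K\le N/H$ and $\sum\nu_k\le L/H$. Concavity gives $\sum_k\nu_k^{2/(3r-2)}\le(N/H)(L/N)^{2/(3r-2)}=(N/H)W_c^{-\beta}$. ∎

## C Proof of Theorem 3

*Proof intuition.* The robot's reference makes short horizontal and vertical strokes, separated by long pauses. The best response is to swing the heading between about $30^\circ$ and $60^\circ$, or between $-30^\circ$ and $-60^\circ$. Switching between these motions is costly. A final stroke, hidden beyond the window, determines which motion was right.

An approximation error in every period would accumulate over a long window and swamp this effect. We therefore use exact minimizers for the long stretch and approximate only a bounded number of periods.

*Formal proof.*

**Step 1: construct cells and reduce to a chain.** Let $T$ be a large integer and put
$$\Delta=T^{-\beta},\qquad \epsilon=\sqrt{\Delta/T},\qquad\text{so that}\quad T\epsilon^2=\epsilon^\alpha=\Delta .$$
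A *cell* is a time-symmetric reference on $[0,T]$ that vanishes at both ends. It is specified by a *letter* $\vartheta$. A *word* $X=(\vartheta_1,\dots,\vartheta_k)$ is a concatenation of cells, and $\check X$ is its reversal.

A trajectory for a word may start at any state. Its cost counts the tracking terms at the two end times with weight $1/2$, so costs add under concatenation. An *exact minimizer* is a trajectory of least cost. One exists by continuity and coercivity.

In each cell a trajectory has a *label* $s$. Each label has a *rest state* $\iota(s)$ and a letter $\langle s\rangle$. We now define these objects and two functions $U$ and $D$.

*Robot.* Take $T=MQ$ with $M\ge3$ odd and $Q\ge5$, and let $t^\circ=(T-Q)/2$ and $\kappa=2\pi b/(3\sqrt3)$. The cell with letter $\vartheta\in\mathbb C$ is zero except on its *stroke*
$$\theta_{t^\circ+l}=\vartheta\sqrt{\kappa\Delta/Q}\,\Big(\cos\frac{2\pi l}Q-\cos\frac{4\pi l}Q\Big),\qquad 0\le l\le Q .$$
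The label is $\delta_{t^\circ}\in\mathbb R/\pi\mathbb Z$. Set $\iota(s)=(0,s)$ and $\langle s\rangle=e^{is}$, and
$$U(\vartheta,s)=\kappa\big(\operatorname{Im}(\vartheta e^{-is})\big)^2,\qquad D(s,s')=b\operatorname{dist}(s,s')^2 .$$

*Carnot system.* The cell with letter $\vartheta\in V_r$ equals $\epsilon\vartheta$ for $0<t<T$. A *label time* is any minimizer over $[k_0,T-k_0]$ of
$$h_t=\|x_t-\theta_t\|^2-(1-1/\log T)\|x_t^{(1)}\|^2\ge0 .$$
The label is $x_t^{(r)}/\epsilon$ at that time. Any choice among ties is allowed, and for the online trajectory we take the earliest. Set $\iota(s)=\epsilon s$ and $\langle s\rangle=s$, and
$$U(\vartheta,s)=\|s-\vartheta\|^2,\qquad D(s,s')=\phi(s'-s).$$
Here $\phi(z)$ is the infimum of the *energy* $\sum_t(\|x_t^{(1)}\|^2+\|u_t\|^2)$ over finite trajectories from $0$ to $z$.

In both cases, define
$$F_X(\mathbf s)=\sum_{j=1}^kU(\vartheta_j,s_j)+\sum_{j=1}^{k-1}D(s_j,s_{j+1}).$$
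The function $D$ is continuous, symmetric, and zero only on the diagonal (see Appendix E for $\phi$). The function $U(\langle s\rangle,\cdot)$ vanishes only at $s$, and $F_X$ has compact sublevel sets. Below, $o(1)$ refers to $\min\{M,Q\}\to\infty$ for the robot and to $T\to\infty$ for a Carnot system.

**Lemma 3 (Reduction).** *Fix $\Lambda$. The following hold uniformly over words with at most $\Lambda$ letters, each of norm at most $\Lambda$.*

1. *A trajectory with cost $J\le\Lambda\Delta$ and labels $\mathbf s$ satisfies $J/\Delta\ge F_X(\mathbf s)-o(1)$, uniformly over such trajectories.*
2. *For each fixed $\mathbf s$, some trajectory from $\iota(s_1)$ to $\iota(s_k)$ costs at most $(F_X(\mathbf s)+o(1))\Delta$.*
3. *Suppose a trajectory as in part 1 has $J/\Delta\le F_X(\mathbf s)+o(1)$ and $s_1\to s$. It can be changed inside its first cell so that it starts at $\iota(s)$, at extra cost $o(\Delta)$.*

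**Step 2: construct two tied motions.**

**Lemma 4 (Exact tie).** *There is a four-letter word $B$ with the following properties.*

1. *$F_B=F_{\check B}$ has exactly two minimizers $\mathbf s^\pm$. The first and last entries of $\mathbf s^\pm$ have a common value $s^\pm$, and $s^+\ne s^-$.*
2. *There are words $B_T\to B$, each with two exact minimizers $\xi^\pm$ whose labels tend to $\mathbf s^\pm$.*

Let $\mu=\min F_B$, and let $m$ be the exact minimum cost for $B_T$. Parts 1 and 2 of Lemma 3 give $m=(\mu+o(1))\Delta$.

Trajectories on an interval $[0,P]$ can be reversed. For a Carnot system, use $\check x_t=x_{P-t}$ and $\check u_t=-u_{P-1-t}$. For the robot, assume $w_{P-1}=0$, as holds in every exact minimizer. Use $\check y_t=y_{P-t}$, together with
$$\check\delta_t=\delta_{P-1-t},\quad \check v_t=-v_{P-1-t}\quad(t<P),\qquad \check\delta_P=\delta_0 .$$
In both cases the result is a trajectory for the reversed word, with the same cost and with the end states exchanged. In particular, the minimum for $\check B_T$ is also $m$.

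Call $B_T$ and $\check B_T$ *blocks*. Over an even number $n$ of alternating blocks, follow $\xi^\pm$ and its reversal in turn. Modify the first copy by Lemma 3(3), and use the reversal of the modified copy in the last block. This gives a trajectory from $\iota(s^\pm)$ back to $\iota(s^\pm)$ with cost at most
$$nm+o(\Delta),\qquad\text{where the error does not depend on } n.\tag{2}$$

Fix disjoint open neighborhoods of $s^+$ and $s^-$. Say that a trajectory has *type* $\pm$ on a block if its first label there lies in the corresponding neighborhood. It may have neither type.

The minimizers of $F_{BB}$ are $(\mathbf s^+,\mathbf s^+)$ and $(\mathbf s^-,\mathbf s^-)$. For a sign $\sigma$, the only minimizer of $F_{B\langle s^\sigma\rangle}$ is $(\mathbf s^\sigma,s^\sigma)$. Compactness and Lemma 3(1) therefore give a constant $c_1>0$ such that:

- **(a)** Two adjacent blocks without a common type cost at least $2m+(c_1-o(1))\Delta$.
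- **(b)** A block not of type $\sigma$, followed by the cell $\langle s^\sigma\rangle$, costs at least $m+(c_1-o(1))\Delta$.

Here and below, we take $\Lambda$ so large that the claimed bounds are trivial for costs above $\Lambda\Delta$.

**Step 3: construct the random reference.** The next lemma lets the offline trajectory enter either motion at almost the same price.

**Lemma 5 (Reset).** *For each $\eta>0$ there are a number $\rho$ and words $R_s$ of equal length, for $s\in\{0,s^+,s^-\}$, with $\min F_{R_sB}\ge\rho+\mu-\eta$. For either sign, some trajectory for $R_s$ goes from $\iota(s)$ to $\iota(s^\pm)$ at cost at most $(\rho+\eta+o(1))\Delta$.*

Take $\eta=c_1/10$ and $n=2\lceil W/(8T)\rceil+2$. An *epoch* is the word
$$R_s\,B_1B_2\cdots B_n\,\langle s^\sigma\rangle .$$
The blocks $B_1,\dots,B_n$ alternate between $B_T$ and $\check B_T$, and $\sigma$ is a fresh uniform sign. We use $s=0$ in the first epoch, and the previous epoch's $s^\sigma$ thereafter. Each epoch has length at most $W+CT$. Concatenate as many epochs as fit into $[0,N]$. At all later times, hold the reference at the output of the last $\iota(s^\sigma)$.

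**Step 4: bound the regret.** By Lemma 5, (2) and Lemma 3(2), an offline trajectory crosses each epoch from $\iota(s)$ to $\iota(s^\sigma)$ at cost at most
$$nm+(\rho+\eta+o(1))\Delta .\tag{3}$$
These pieces concatenate and start at $\iota(0)=x_0$. Waiting after the last epoch adds only $O(\epsilon^2)=o(\Delta)$.

Every trajectory pays at least $m+(\rho-\eta-o(1))\Delta$ on $R_sB_1$, by Lemmas 3 and 5. It pays at least $m$ on each later block.

The last cell begins at least $W$ steps after $B_2$ ends. Hence the online type on $B_2$ is independent of $\sigma$, and with probability at least $1/2$ that block is not of type $\sigma$. On this event there are two cases. If $B_n$ is not of type $\sigma$, then (b) applies. Otherwise (a) applies to some adjacent pair among $B_2,\dots,B_n$. The expected online cost of the epoch is therefore at least
$$nm+(\rho-\eta+c_1/2-o(1))\Delta .\tag{4}$$

The terms $nm$ in (3) and (4) cancel exactly, and the errors do not depend on $n$. For the robot, now fix $M$ sufficiently large. For all sufficiently large $T$, the expected regret is at least $c_1\Delta/4$ per epoch.

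It remains to choose $T$. Each cell has amplitude and path length $O(\epsilon)$, so the total path length is $O(N\epsilon/T)$. For the robot, every single increment is $O(\epsilon/T)$. Moreover,
$$\epsilon/T=T^{-\frac{3r-2}{2r-2}},\qquad L/N=W_c^{-\frac{3r-2}{2r-2}} .$$
Choose $T\in[C_3W_c,2C_3W_c]$ with $C_3$ large, and divisible by $M$ for the robot. Then the reference is admissible and satisfies the stated speed bound.

If $c_0$ is small, the conditions $W\le N/2$ and $W_c\le c_0N$ ensure that an epoch fits. There are thus $\Omega(N/(W+W_c))$ epochs, and $\Delta=\Theta(W_c^{-\beta})$. Some realization of the signs has at least the average regret, which proves the theorem. ∎

## D Proofs of Lemmas 3–5 for the robot

**Proof of Lemma 3.** The factor $\cos(2\pi l/Q)-\cos(4\pi l/Q)$ has sum $0$ and sum of squares $Q$ over $0\le l\le Q$. Also $\Delta=1/T$ and $Q\Delta=1/M$.

*Part 1.* Consider one stroke. The cost bound gives $\sum w_t^2=O(\Delta)$ and $\sum|y_t|^2=O(\Delta)$ there. By Cauchy–Schwarz, the heading varies by $O(\sqrt{Q\Delta})=o(1)$ during the stroke.

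Let $\Pi_t$ be the projection onto the normal to $e^{i\delta_t}$, and put $q_t=\Pi_ty_t$. Since $\Pi_t(y_{t+1}-y_t)=0$,
$$|q_{t+1}-q_t|=|(\Pi_{t+1}-\Pi_t)y_{t+1}|\le|w_t|\,|y_{t+1}| .$$
Thus $q_t$ varies by $O(\Delta)$ during the stroke. As $\sum\theta_t=0$ and $\sum|\theta_t|=O(\sqrt{Q\Delta})=o(1)$, the real inner products satisfy $\sum q_t\cdot\theta_t=o(\Delta)$. Therefore
$$\sum|y_t-\theta_t|^2\ge\sum|\Pi_t\theta_t|^2-2\sum q_t\cdot\theta_t=(U(\vartheta_j,s_j)+o(1))\Delta .$$
Between consecutive label times there are $T$ steps. By Cauchy–Schwarz, turning costs at least $\Delta D(s_j,s_{j+1})$ there. Adding these bounds proves part 1.

*Part 2.* During stroke $j$, hold the heading at $s_j$ and let $y_t$ be the projection of $\theta_t$ onto $\mathbb Re^{is_j}$. Tracking costs $\Delta U(\vartheta_j,s_j)$ and driving costs $O(\Delta/Q^2)$. Between strokes, turn uniformly at the origin. This costs $D(s_j,s_{j+1})/(T-Q)=(D(s_j,s_{j+1})+o(1))\Delta$.

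*Part 3.* Part 1 used no cost incurred before the first stroke, so that cost must be $o(\Delta)$. Hence some $t\in[T/8,T/4]$ has $|y_t|^2=o(\Delta/T)$, that is, $|y_t|=o(\Delta)$. Also $\operatorname{dist}(\delta_t,s_1)\le\sqrt{T\cdot o(\Delta)}=o(1)$.

Starting from $(0,s)$, turn uniformly to $\delta_t$ in $t-2$ steps, at cost $o(\Delta)$. Then reach $y_t$ by Lemma 1, at cost $O(|y_t|)=o(\Delta)$, and continue along the original trajectory. ∎

**Proof of Lemma 4.** Take $B_T=B=(1,i,-i,1)$. Then $F_{\check B}=F_B$ and
$$F_B(\mathbf s)=G(s_1,s_2)+D(s_2,s_3)+G(s_4,s_3),\tag{5}$$
where $G(s,s')=\kappa(\sin^2s+\cos^2s')+D(s,s')$. Choose representatives with $d=s'-s\in[-\pi/2,\pi/2]$. Then
$$G(s,s')=\kappa-\kappa\sin(s+s')\sin d+bd^2\ge\kappa-\kappa\sin|d|+bd^2 .$$
The function $bd^2-\kappa\sin d$ is strictly convex on $[0,\pi/2]$. By the choice of $\kappa$, its minimum is at $\pi/6$. So the minimizers of $G$ are $\pm(\pi/6,\pi/3)$, and those of $F_B$ are
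$$\mathbf s^\pm=\pm(\pi/6,\pi/3,\pi/3,\pi/6).$$

By Lemma 3, the labels of an exact minimizer are within $o(1)$ of one of these vectors. Reverse that minimizer and apply the symmetry $(y,\delta,v,w)\mapsto(\bar y,-\delta,v,-w)$. The complex conjugate of $\check B$ is $B$, so this gives another exact minimizer for $B$. Headings vary by $o(1)$ within strokes, so its labels are $-(s_4,s_3,s_2,s_1)+o(1)$. They approach the other vector. ∎

**Proof of Lemma 5.** Let $R_s$ consist of $k$ zero letters, and take $\rho=0$. Clearly $F_{R_sB}\ge\mu$. Turning uniformly at the origin costs at most $b\pi^2\Delta/k$, which is at most $\eta\Delta$ for large $k$. ∎

## E Proofs of Lemmas 3–5 for Carnot systems

**Properties of $\phi$.** Translation by $V_r$ preserves trajectories and their energy. Concatenation, reversal, dilation and (1) therefore give
$$\phi(z+z')\le\phi(z)+\phi(z'),\qquad \phi(\lambda z)=|\lambda|^\alpha\phi(z),\qquad \phi(z)\le C\|z\|^\alpha .$$
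In particular, $\phi$ is continuous.

To see that $\phi(z)>0$ for $z\ne0$, take a trajectory from $0$ to $z$ with energy $E\le1$. Put $p_t=x_t^{(1)}$, which vanishes at both ends. Then $z$ is the ordered product of the elements $p_t*u_t*(-p_t-u_t)$. This polynomial in $(p_t,u_t)$ has no constant or linear term, so its norm is $O(\|p_t\|^2+\|u_t\|^2)$. For a fixed left-invariant Riemannian distance, the triangle inequality gives $\operatorname{dist}(0,z)\le CE$. This proves positivity.

Let $\mathbf e$ minimize $\phi$ on the unit sphere of $V_r$, and put $\phi_0=\phi(\mathbf e)>0$. Then $\phi(z)\ge\phi_0\|z\|^\alpha$, with equality on $\mathbb R\mathbf e$.

**Proof of Lemma 3.** *Part 1.* At the label time $t_j$ of cell $j$ we have $(T-2k_0)h_{t_j}\le\Lambda\Delta$, so $h_{t_j}=O(\epsilon^2)$. Thus $s_j=O(1)$ and $x_{t_j}=\epsilon s_j+z_j$, where $z_j\in V_1\oplus\dots\oplus V_{r-1}$ and $\|z_j\|=O(\epsilon\sqrt{\log T})$. It follows that
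$$|z_j|_h^2=O\big((\epsilon\sqrt{\log T})^{2/(r-1)}\big)=o(\Delta).$$
By (1), the states $x_{t_j}$ and $\epsilon s_j$ can be joined in either direction with energy $o(\Delta)$. By the definition of $\phi$, the energy between $t_j$ and $t_{j+1}$ is then at least $\Delta D(s_j,s_{j+1})-o(\Delta)$.

Each stage cost is at least $h_t$ plus $1-1/\log T$ times the stage energy. In cell $j$, the terms $h_t$ contribute at least $(T-2k_0)\epsilon^2U(\vartheta_j,s_j)$. Adding these bounds proves part 1.

*Part 2.* Wait at $\epsilon s_j$ in cell $j$. To move to the next label, take a fixed trajectory from $0$ to $s_{j+1}-s_j$ with energy within $\eta'$ of the infimum. Dilate it by $\epsilon^{1/r}$ and translate it by $\epsilon s_j$. Its energy is at most $(D(s_j,s_{j+1})+\eta')\Delta$. Its length does not depend on $T$, and the layers above the first cost $O(\epsilon^{4/r})=o(\Delta)$ per step. Since $\eta'>0$ is arbitrary, part 2 follows. The same construction allows a final move to any fixed $\iota(s')$, at extra cost at most $(D(s_k,s')+o(1))\Delta$.

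*Part 3.* Wait at $\epsilon s$ until time $t_1-k_0$, and then use (1) to reach $x_{t_1}$. The maneuver costs $o(\Delta)$, because $|\epsilon(s_1-s)+z_1|_h^2=o(\Delta)$. At each waiting time $t\ge k_0$, the cost is
$$\epsilon^2\|s-\vartheta_1\|^2\le h_{t_1}+o(\epsilon^2)\le h_t+o(\epsilon^2).$$
This exceeds the original stage cost by at most $o(\epsilon^2)$. Waiting at the first $k_0$ times costs $O(\epsilon^2)$. The total increase is $o(T\epsilon^2)=o(\Delta)$. ∎

**Proof of Lemma 4.** Consider the palindromes $B^\gamma=\gamma(-\mathbf e,\mathbf e,\mathbf e,-\mathbf e)$. Formula (5) holds with
$$G(s,s')=2\gamma^2+\tfrac12\|s+s'\|^2+\tfrac12\|d\|^2-2\gamma\,d\cdot\mathbf e+\phi(d),\qquad d=s'-s .$$
Since $r\ge3$, we have $\alpha<1$. Hence $\lambda/2+\phi_0\lambda^{\alpha-1}$ has a unique minimizer $\lambda^*>0$. Call the minimum $2\gamma^*$, and take $B=B^{\gamma^*}$.

For $d\ne0$, the last three terms of $G$ sum to at least
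$$\|d\|\big(\|d\|/2+\phi_0\|d\|^{\alpha-1}-2\gamma^*\big)\ge0 .$$
Their sum is zero exactly when $d=\lambda^*\mathbf e$. So $F_B$ has exactly the two minimizers
$$\mathbf s^-=0,\qquad \mathbf s^+=\tfrac{\lambda^*}2(-\mathbf e,\mathbf e,\mathbf e,-\mathbf e).$$

We now tune $\gamma$ to obtain an exact tie. Let $\ell(\mathbf s)=(s_2+s_3-s_1-s_4)\cdot\mathbf e$. Up to a term independent of $\mathbf s$,
$$F_{B^\gamma}(\mathbf s)=F_B(\mathbf s)-2(\gamma-\gamma^*)\ell(\mathbf s).\tag{6}$$
Take small closed balls $\mathcal N^\pm$ around $\mathbf s^\pm$, with $\ell>\lambda^*$ on $\mathcal N^+$ and $\ell<\lambda^*$ on $\mathcal N^-$. Let $\Gamma$ be a short closed real interval centered at $\gamma^*$. By Lemma 3, the labels $\mathbf s$ of any exact minimizer for $B^\gamma$ satisfy
$$F_{B^\gamma}(\mathbf s)\le\min_\pm F_{B^\gamma}(\mathbf s^\pm)+o(1),$$
uniformly in $\gamma\in\Gamma$. If $\Gamma$ is short enough and $T$ is large, this forces $\mathbf s\in\mathcal N^+\cup\mathcal N^-$. By (6), it forces $\mathbf s\in\mathcal N^+$ at the right endpoint of $\Gamma$ and $\mathbf s\in\mathcal N^-$ at the left endpoint.

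Let $\Gamma^\pm$ be the set of $\gamma\in\Gamma$ for which some exact minimizer has a choice of labels in $\mathcal N^\pm$. These sets are nonempty and cover $\Gamma$. They are also closed. Indeed, for fixed $T$ the minimizers are bounded and their limits are minimizers. Along a subsequence the label times are constant, and they remain label times in the limit.

Since $\Gamma$ is connected, $\Gamma^+$ and $\Gamma^-$ share a point $\gamma_T$. Let the balls and $\Gamma$ shrink sufficiently slowly as $T\to\infty$, and take $B_T=B^{\gamma_T}$. ∎

**Proof of Lemma 5.** Take $R_s=(s,Z\mathbf e)$ and $\rho=2\phi_0Z^\alpha$, with $Z$ large. The labels $s$ and $s^\pm$ lie on $\mathbb R\mathbf e$. The construction for Lemma 3(2), with its final move, therefore costs at most
$$\big(\phi(Z\mathbf e-s)+\phi(Z\mathbf e-s^\pm)+o(1)\big)\Delta=\big(\rho+O(Z^{\alpha-1})+o(1)\big)\Delta .$$

For the lower bound, write the labels on $R_sB$ as $(z,Z\mathbf e+z',\mathbf s)$. Every $p\in V_r$ satisfies
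$$\phi(Z\mathbf e+p)\ge\phi_0(Z-\|p\|)_+^\alpha\ge\phi_0\big(Z^\alpha-Z^{\alpha-1}\|p\|\big).$$
Consequently,
$$F_{R_sB}-\rho\ge\|z-s\|^2+\|z'\|^2+F_B(\mathbf s)-\phi_0Z^{\alpha-1}\big(\|z\|+2\|z'\|+\|s_1\|\big).$$
The sum of the first three terms grows quadratically and has minimum $\mu$. Since $Z^{\alpha-1}\to0$, the minimum of the right side tends to $\mu$ as $Z\to\infty$. A sufficiently large fixed $Z$ gives both claims for all three values of $s$. ∎
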